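# Covert Bayesian Quickest Change Detection with State-Dependent Disguises

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study covert Bayesian quickest change detection with several probing symbols. A random mixture of probes may then look exactly like silence to the adversary, but the right mixture, which we call a disguise, can depend on the very state being sensed. We determine the order of the optimal delay for rare changes on finite channels that have independent receiver noises and a pre-change disguise. Let $L=|\ln(\alpha\rho)|$, where $\alpha$ is the false-alarm level and $\rho$ is the rate of the prior. Exactly three orders occur: $L$, $L\ln L$ and $L^2$. The first occurs if and only if the relative entropy from some post-change disguise to some pre-change disguise is at most the information per probe. We find the leading constant in each of the first two regimes for a class of channels. We also show that the expected covertness budget of Lo and Bloch misses both faster regimes whenever the two states share no disguise.

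## I. Introduction

Covert communication obeys a square-root law [2]–[4], unless a mixture of active inputs reproduces the adversary's innocent output distribution, in which case a positive rate is possible [4]. The square-root laws of covert sensing exclude such mixtures by assumption, in at least one state [5] or in all states [6]. In covert control of Markov decision processes, such mixtures give perfectly covert attacks, but there the controller observes the state [7], [8].

The closest work to ours is that of Lo and Bloch [1], who introduced covert Bayesian quickest change detection. A legitimate party, Alice, probes a channel to detect a change of state while hiding her probes from an adversary, Eve. Under a surrogate constraint, the expected covertness budget (ECB), they show that probing gains only a square-root term in the delay. (A different problem, in which the change itself is covert, is studied in [9].) Their model has a single probing symbol, so no mixture can imitate silence.

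With two or more probing symbols, their model raises a new question. Suppose that a mixture $w_0$ imitates silence before the change and a different mixture $w_1$ imitates it afterwards. Alice must know the state to probe unseen, and she must probe to know the state. *How quickly can she detect the change?*

The intuition behind our answer is as follows. Each switch to $w_1$ might be premature, and Alice must hide her premature switches among the chance fluctuations of $w_0$. Hiding one probe drawn from $w_1$ consumes $\mathbb D(w_1\|w_0)$ nats of her evidence for the change, while that probe returns $I(w_1)$ nats. If the return covers the cost, probing sustains itself at full rate. If it does not, she can still make progress by spreading her probes out, but her evidence then needs order $L$ slots to double.

We make three contributions. First, we prove converse bounds for all causal policies under an exact relative-entropy constraint. Second, we match them with a policy that cancels the trace of premature switches by sending rare *decoys*. Third, we show that the ECB can overstate the optimal delay by a factor of order $L$.

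Several ingredients are borrowed. The reduction of delay bounds to likelihood-ratio bounds follows [10], [11]. Short tests followed by longer confirmations are familiar from dynamic sampling [12], [13]. The decoy adapts the test-and-prepare conversion between pairs of distributions, whose optimal rate is a ratio of relative entropies [14]. Here the prepared symbols also generate the samples that are tested.

Sections II–IV give the notation, the model and the covertness metrics. Section V states the result, Section VI proves the converse, Section VII proves achievability, and Section VIII gives an example.

## II. Notation

We write $\Delta_{\mathcal S}$ for the set of probability mass functions (PMFs) on $\mathcal S$, $\mathbb D$ for relative entropy in nats, and $\chi_2$ for the chi-squared divergence. For vectors, $|v|$ is the $\ell_1$ norm and $\langle\cdot,\cdot\rangle$ is the inner product. The letter $C$ denotes constants that may change from line to line. They may depend on the channel and on parameters fixed before the limit is taken, but not on $\rho$ or on the policy.

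## III. System Model

As in [1], the state at time $t$ is $\theta_t=\mathbb I\{t>\Gamma\}$, where $\mathbb P\{\Gamma=k\}=\pi_k\triangleq\rho(1-\rho)^{k-1}$ for $k\ge1$. Alice sends $X_t$ and observes $Y_t$, while Eve observes $Z_t$. The input alphabet is $\{0\}\cup\mathcal A$, where $0$ is silence and $\mathcal A$ is the set of probes. All alphabets are finite, and we assume the following.

- The receiver noises are independent, as in [6]: $W(y,z|x,\theta)=P^x_\theta(y)Q^x_\theta(z)$.
- Silence is uninformative: $P^0_1=P^0_0$. For $x\in\mathcal A$, the PMFs $P^x_1$ and $P^x_0$ are distinct and have the same support.
- No single probe exposes Alice: $Q^x_\theta\ll Q^0_\theta$.

At time $t$, Alice uses $(X^{t-1},Y^{t-1})$ and private randomness either to choose $X_t$ or to stop. She is silent from her stopping time $\tau$ onwards. We write $\mathbb P_k$ for the law given $\Gamma=k$, and $\mathbb P_\infty$ for the law when no change occurs.

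For $v\in\mathbb R^{\mathcal A}$, let
$$D_x\triangleq\mathbb D(P^x_1\|P^x_0),\qquad I(v)\triangleq\sum_x v(x)D_x,\qquad K_\theta v\triangleq\sum_x v(x)(Q^x_\theta-Q^0_\theta).$$

**Definition III.1.** The set of *disguises* for state $\theta$ is $\mathcal W_\theta\triangleq\{w\in\Delta_{\mathcal A}:K_\theta w=0\}$.

We assume throughout that $\mathcal W_0\ne\emptyset$. In [1], both sets are empty.

We will use the following instance of linear programming duality. If $\mathcal W_\theta\neq\emptyset$ and $\langle w,c\rangle\le c_0$ for all $w\in\mathcal W_\theta$, then some $f\in\mathbb R^{\mathcal Z}$ satisfies
$$c(x)\le c_0+\langle f,Q^x_\theta-Q^0_\theta\rangle\quad\text{for all }x\in\mathcal A.\tag{1}$$

## IV. Covertness Constraint Analysis

Let $\mathbb Q$ be the law when Alice is always silent, let $\boldsymbol Z=(Z_t)_{t\ge1}$, and let $\beta_t(x)\triangleq\mathbb P\{X_t=x\mid X^{t-1},Y^{t-1}\}$ for $x\in\mathcal A$. Define
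$$\mathrm{RE}\triangleq\mathbb D(\mathbb P_{\boldsymbol Z}\|\mathbb Q_{\boldsymbol Z}),\qquad \mathrm{CRE}\triangleq\sum_k\pi_k\,\mathbb D(\mathbb P_{\boldsymbol Z|\Gamma=k}\|\mathbb Q_{\boldsymbol Z|\Gamma=k}),$$
$$\mathrm{ECB}\triangleq\mathbb E\sum_t\chi_2\big(Q^0_{\theta_t}+K_{\theta_t}\beta_t\,\big\|\,Q^0_{\theta_t}\big).$$
For a single probe, the last quantity is the ECB of [1]. As in [1, Sec. IV], convexity and the chain rule give
$$\mathrm{RE}\le\mathrm{CRE}\le\mathrm{ECB}.\tag{2}$$
The second inequality holds term by term in the chain rule, and it remains valid if $\beta_t$ is also conditioned on Alice's earlier private choices.

We work with the conditional relative entropy CRE, which measures covertness against an Eve who is told $\Gamma$. If no probe makes one state resemble the other, telling her $\Gamma$ changes the metric by at most a constant.

**Lemma IV.1.** Suppose that
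$$\mathbb D(Q^x_\theta\|Q^0_\theta)<\mathbb D(Q^x_\theta\|Q^0_{1-\theta})\quad\text{for all }\theta\text{ and all }x\in\{0\}\cup\mathcal A.\tag{3}$$
Then $\mathrm{CRE}\le\mathrm{RE}+C$ for all policies and all small $\rho$.

*Proof.* Assume $\mathrm{RE}<\infty$. The chain rule for $(\Gamma,\boldsymbol Z)$ gives $\mathrm{CRE}\le\mathrm{RE}+\mathbb E[-\ln\mathbb Q(\Gamma|\boldsymbol Z)]$. Moreover, $\mathbb Q(k|\boldsymbol Z)^{-1}=\sum_j(\pi_j/\pi_k)R_{jk}$ under $\mathbb P_k$. Here $R_{jk}$ is the product of $(Q^0_{1-\theta_t}/Q^0_{\theta_t})(Z_t)$ over the $|j-k|$ slots on which changepoints $j$ and $k$ disagree.

By (3), there are $s,r\in\,]0,1[$ such that $\mathbb E_{Q^x_\theta}[(Q^0_{1-\theta}/Q^0_\theta)^s]\le r$ for all $x,\theta$. Hence
$$\mathbb E_k[\mathbb Q(k|\boldsymbol Z)^{-s}]\le\sum_j\big(r(1-\rho)^{-s}\big)^{|j-k|}\le C.$$
Jensen's inequality completes the proof. ∎

## V. Alice's Optimization Problem

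Let $\mathrm{ADD}^\star$ be the infimum of the average detection delay $\mathrm{ADD}\triangleq\mathbb E[(\tau-\Gamma)^+]$ subject to $\mathrm{PFA}\triangleq\mathbb P\{\tau<\Gamma\}\le\alpha$ and $\mathrm{CRE}\le\delta$.

For fixed $\rho$, Alice can simply wait a fixed time, until the change has very probably occurred, and then use a post-change disguise. Our question therefore concerns rare changes. We fix $\delta>0$ and let
$$\rho\to0,\qquad\alpha\to0,\qquad|\ln\alpha|=O(|\ln\rho|).$$
We write $\ell\triangleq|\ln\rho|$ and $L\triangleq|\ln(\alpha\rho)|$, so that $\ell\le L\le C\ell$.

A *pair* is an element $(w_0,w_1)$ of $\mathcal W_0\times\mathcal W_1$. For a pair with $I(w_1)<\mathbb D(w_1\|w_0)<\infty$, define
$$\psi(u)\triangleq\sum_xw_1(x)\ln\frac{u(x)}{w_0(x)},\qquad\Psi(v)\triangleq\max_{u\ll w_0}\Big\{\psi(u)-\frac{\mathbb D(u\|w_0)}{v}\Big\},$$
$$\lambda(w_0,w_1)\triangleq\int_0^\infty\big(I(w_1)-\Psi(v)\big)^+dv.$$
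The function $\Psi$ is continuous and nondecreasing, and it increases strictly where it is positive. Its limits at $0$ and $\infty$ are $0$ and $\max\psi=\mathbb D(w_1\|w_0)$. Thus $\Psi(v^*)=I(w_1)$ for a unique $v^*$, and
$$\lambda=v^*I(w_1)-\int_0^{v^*}\Psi(v)\,dv\in\,]0,\infty[.\tag{4}$$

**Theorem V.1 (Three Delay Laws).**

1. If some pair satisfies $\mathbb D(w_1\|w_0)\le I(w_1)$, then $\mathrm{ADD}^\star=\Theta(L)$. If the inequality is strict for a pair in which $w_1$ maximizes $I$ over $\mathcal W_1$, then
$$\mathrm{ADD}^\star=(1+o(1))\frac{L}{I(w_1)}.$$
2. If no pair satisfies that inequality, but some pair has $\mathbb D(w_1\|w_0)<\infty$, then $\mathrm{ADD}^\star=\Theta(L\ln L)$. For every pair with finite divergence,
$$\mathrm{ADD}^\star\le(1+o(1))\frac{\ell\ln\ell}{2\lambda(w_0,w_1)}.$$
Equality holds if $\mathcal W_1$ is a single point and the PMFs $Q^x_0$, $x\in\mathcal A$, have disjoint supports.
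3. If no pair has finite divergence, in particular if $\mathcal W_1=\emptyset$, then $\mathrm{ADD}^\star=\Theta(L^2)$.

In contrast, if $\mathcal W_0\cap\mathcal W_1=\emptyset$, the optimal delay under $\mathrm{ECB}\le\delta$ is $\Theta(L^2)$ in all three cases.

**Remark V.2.** Neither the orders nor the displayed constants depend on $\delta$. By (2) and Lemma IV.1, parts 1–3 therefore hold unchanged under $\mathrm{RE}\le\delta$ whenever (3) holds.

## VI. Converse Bounds for Covert Bayesian QCD

Fix a feasible policy and an integer $T\le L^2$. Given $k$, we relabel slots $k+1,\dots,k+T$ as $1,\dots,T$. Let $N_t(x)$ count the uses of $x\in\mathcal A$ in slots $1,\dots,t$, and set
$$S_t\triangleq\sum_{s=1}^t\ln\frac{P^{X_s}_1(Y_s)}{P^{X_s}_0(Y_s)},\qquad B\triangleq\max_{t\le T}|K_1N_t|.$$
On Alice's variables up to slot $t$, the density of $\mathbb P_k$ with respect to $\mathbb P_\infty$ is $e^{S_t}$. We have $|S_t|\le C|N_t|$, and $S_t-I(N_t)$ is a $\mathbb P_k$-martingale with bounded increments. Finally, let $e_k$ be the relative entropy from the $\mathbb P_\infty$-law of Eve's $T$ outputs to $(Q^0_0)^{\otimes T}$.

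**Lemma VI.1 (Typical Changepoints).** Fix $A>6$ and $\eta>0$. There is a set of *typical* $k$, of prior mass at least $1-4/A$, on which, uniformly in $k$ and $T$,

- (a) $\mathbb P_k\{\tau\le k+T\}\le\mathbb P_k\{S_T>(1-\eta)L\}+o(1)$;
- (b) $e_k\le CT\rho$;
- (c) $\mathbb E_k[B]\le C\sqrt T$.

*Proof.* Since $\mathrm{PFA}=\mathbb E_\infty[(1-\rho)^\tau]$ and $T\rho\to0$,
$$\sum_k\pi_k\mathbb P_\infty\{\tau\le k\}\le2\alpha,\qquad\sum_k\pi_k\mathbb P_\infty\{k<\tau\le k+T\}\le2T\rho\alpha.$$
Relative entropy to a product measure is superadditive over disjoint windows. Applying this to each residue class of $k$ modulo $T$ gives $\sum_ke_k\mathbb P\{\Gamma\ge k+T\}\le T\delta$. Hence $\sum_k\pi_ke_k\le2T\rho\delta$. We also have $\sum_k\pi_kc_k\le\delta$, where $c_k\triangleq\mathbb D(\mathbb P_{\boldsymbol Z|\Gamma=k}\|\mathbb Q_{\boldsymbol Z|\Gamma=k})$.

Call $k$ typical if each of these four averaged quantities is at most $A$ times its bound. Markov's inequality gives the claimed mass, and (b) holds by definition. Part (a) follows from the change of measure
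$$\mathbb P_k\{\tau\le k+T,\ S_T\le(1-\eta)L\}\le2A\alpha+2ATe^{-\eta L}.$$

For (c), write the $z$-coordinate of $K_1N_t$ as
$$\sum_{s\le t}\big(\mathbb I\{Z_s=z\}-Q^0_1(z)\big)-\sum_{s\le t}\big(\mathbb I\{Z_s=z\}-Q^{X_s}_1(z)\big).$$
The second sum is a martingale, so its maximal modulus has mean at most $2\sqrt T$ by Doob's inequality. Let $U\sqrt T$ be the maximal modulus of the first sum. Under silence, Hoeffding's maximal inequality gives $\mathbb E[e^U]\le C$. The Donsker–Varadhan inequality then gives $\mathbb E_k[U]\le c_k+\ln C$. ∎

Suppose that, for some $\eta>0$ and every $A$, we have $\mathbb P_k\{S_T>(1-\eta)L\}\to0$ uniformly over typical $k$. Then (a) gives $\mathrm{ADD}\ge(1-o(1))T$. The next three proofs verify this condition, with $k$ typical throughout.

**Theorem VI.2.** If $\mathcal W_1\ne\emptyset$, then $\mathrm{ADD}^\star\ge(1-o(1))L/I^*$, where $I^*\triangleq\max_{\mathcal W_1}I$.

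*Proof.* By (1), $I(N_T)\le TI^*+CB$. Take $T=\lfloor(1-2\eta)L/I^*\rfloor$. Both $B$ and $|S_T-I(N_T)|$ have mean $O(\sqrt L)$, so the condition holds. Let $\eta\to0$. ∎

**Theorem VI.3 (Slow Growth of Evidence).** In case 2, $\mathrm{ADD}^\star=\Omega(L\ln L)$.

*Proof.* **Step 1: A statistic for Eve.** By compactness and lower semicontinuity, there is $\kappa>0$ such that the function
$$V(y)\triangleq\min\{\mathbb D(q\|p)-(1+\kappa)I(q):\ p\in\mathcal W_0,\ q\in\Delta_{\mathcal A},\ K_1q=y\}$$
has $V(0)>0$. Since $V$ is proper, convex and lower semicontinuous, some $f'$ satisfies $V(y)\ge\langle f',y\rangle$ for all $y$. Put
$$c(x)\triangleq\exp\big((1+\kappa)D_x+\langle f',Q^x_1-Q^0_1\rangle\big).$$
For every $p\in\mathcal W_0$, the Gibbs variational formula gives
$$\ln\langle p,c\rangle=\max_q\{\langle q,\ln c\rangle-\mathbb D(q\|p)\}\le0.$$
By (1), there is a real function $F$ on $\mathcal Z$, possibly signed, such that $g(x)\triangleq\langle F,Q^x_0\rangle$ satisfies $g(0)=1$ and $g\ge c$ on $\mathcal A$.

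**Step 2: A pre-change constraint.** Let $n=\lfloor c_1\ell\rfloor$, with $c_1>0$ so small that $(\max|F|)^n\le\rho^{-1/3}$. Divide the window into $r\triangleq\lfloor\ln L/(3\ln(1+1/\kappa))\rfloor$ blocks of length $n$, so that $T=rn$. Eve's outputs are conditionally independent given Alice's variables. For each block, Pinsker's inequality and (b) therefore give
$$\mathbb E_\infty\prod_sg(X_s)=\mathbb E_\infty\prod_sF(Z_s)\le1+\rho^{-1/3}\sqrt{2e_k}\le2.$$

**Step 3: The recursion.** Let $I_j\triangleq\mathbb E_k[S_{jn}]=\mathbb E_k[I(N_{jn})]$. For block $j$, Step 2 reads $\mathbb E_k[e^{-S_{jn}}\prod_sg(X_s)]\le2$. Jensen's inequality, $g\ge c$ and (c) give
$$(1+\kappa)(I_j-I_{j-1})-C\sqrt T\le\mathbb E_k\sum_s\ln g(X_s)\le I_j+\ln2.$$
Thus $I_j\le(1+1/\kappa)I_{j-1}+C\sqrt T$, and $I_r\le C\sqrt T\,L^{1/3}=o(L)$. Since $\min_xD_x>0$, it follows that $\mathbb E_k|S_T|=o(L)$, as required. ∎

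**Theorem VI.4 (The Constant).** In case 2, suppose that $\mathcal W_1=\{w_1\}$ and that the $Q^x_0$, $x\in\mathcal A$, have disjoint supports. Then $\mathcal W_0$ is a single point $w_0$, and $\mathrm{ADD}^\star\ge(1-o(1))\,\ell\ln\ell/(2\lambda)$.

*Proof.* Let $\xi(z)$ be the probe whose pre-change support contains $z$. Before the change, $\xi(Z_t)=X_t$ when Alice probes, and $\xi(Z_t)\sim w_0$ when she is silent. This determines $w_0$, which has full support. Write $I=I(w_1)$. Applying (1) to the functions $\pm\mathbb I\{\cdot=x\}$ gives
$$\big|N_t-|N_t|w_1\big|\le CB\quad\text{for all }t\le T.\tag{5}$$

**Step 1: A profile of tilts.** The maximizer $u(v)$ in $\Psi(v)$ is unique and has full support. The function $\phi(v)=v\Psi(v)$ is convex, with $\phi'(v)=\psi(u(v))\ge0$. Consequently $\mathbb D(u(v)\|w_0)=v\phi'(v)-\phi(v)$ is nondecreasing, and for $\bar v>0$,
$$\int_0^\infty e^{-y}\psi(u(\bar ve^{-y}))\,dy=\Psi(\bar v),\qquad\int_0^\infty\mathbb D(u(\bar ve^{-y})\|w_0)\,dy=\int_0^{\bar v}\big(\Psi(\bar v)-\Psi(v)\big)dv.$$
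Fix $\lambda'>\lambda$. For $\bar v$ slightly above $v^*$, the first integral exceeds $I$ and, by (4), the second is below $\lambda'$.

Let $u_j\triangleq u(\bar ve^{-\zeta j})$ and $\psi_j\triangleq\psi(u_j)$ for $1\le j\le J$, and let $\psi_{J+1}\triangleq0$. The $\psi_j$ are nonincreasing. Taking $\zeta$ small and then $J$ large, Riemann approximation and summation by parts give $\epsilon',\gamma>0$ such that
$$\zeta\sum_{j\le J}\mathbb D(u_j\|w_0)\le(1-2\epsilon')\lambda',\qquad\sum_{j\le J}(\psi_j-\psi_{j+1})(1-e^{-\zeta j})\ge I+\gamma.\tag{6}$$
Fix $\epsilon\in\,]0,1/2[$. We use $r=\lfloor(\frac12-\epsilon)\zeta^{-1}\ln L\rfloor$ blocks of length $n=\lfloor\zeta\ell/\lambda'\rfloor$, and set $T=rn$ and $M=\lceil L/\ln L\rceil$.

**Step 2: A pre-change constraint.** Fix $i\le r$. Set $\bar u_s=u_j$ for $s$ in block $i-j+1$, where $j\le\min(i,J)$, and set $\bar u_s=w_0$ for all earlier $s$. For $t\le in$, define
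$$F_t\triangleq\prod_{s\le t}\frac{\bar u_s}{w_0}(\xi(Z_s)),\qquad G_t\triangleq\prod_{s\le t:X_s\ne0}\frac{\bar u_s}{w_0}(X_s).$$
Let $H=e^{(1-\epsilon')\ell}$ and $\bar F_t=F_t\,\mathbb I\{F_t\le H\}$. Under pre-change silence, $F_t$ has mean one. Apply the Donsker–Varadhan inequality to $\bar F_t/H$, using $e^y\le1+2y$ on $[0,1]$. By (b),
$$\mathbb E_\infty[\bar F_t]\le2+He_k\le3.$$

Given the inputs, the $\mathbb P_\infty$-mean of $\bar F_t$ equals
$$G_t\cdot\Pr\Big\{\ln G_t+\sum_{s\le t:X_s=0}\ln\frac{\bar u_s}{w_0}(\xi_s)\le(1-\epsilon')\ell\Big\},$$
where the $\xi_s\sim\bar u_s$ are independent. By (6), the sum has mean at most $(1-2\epsilon')\ell$, and its variance is $O(\ell)$. If $|N_t|\le M$, then $\ln G_t=o(\ell)$, so the probability is at least $1/2$. Hence
$$\mathbb E_\infty\big[G_t\,\mathbb I\{|N_t|\le M\}\big]\le6.$$
Let $\sigma$ be the time of the $M$-th probe. Summing over $t$ gives $\mathbb E_\infty[G_{\sigma\wedge in}]\le6T$.

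**Step 3: The recursion.** A change of measure and Jensen's inequality give
$$\mathbb E_k[\ln G_{\sigma\wedge in}]\le\mathbb E_k[S_{\sigma\wedge in}]+\ln(6T).$$
Let $a_i\triangleq\mathbb E_k|N_{\sigma\wedge in}|$, with $a_i=0$ for $i\le0$. By (5), (c) and optional stopping, the last inequality becomes
$$\sum_{j\le J}(\psi_j-\psi_{j+1})(a_i-a_{i-j})\le Ia_i+C\sqrt T.$$
Choose $i\in\{1,\dots,r\}$ to maximize $a_ie^{-\zeta i}$. Then $a_{i-j}\le a_ie^{-\zeta j}$, so (6) yields $\gamma a_i\le C\sqrt T$. Therefore $a_r\le C\sqrt Te^{\zeta r}=o(M)$, and $\mathbb P_k\{\sigma\le T\}\to0$.

On $\{\sigma>T\}$ we have $S_T\le CM=o(L)$. Hence $\mathrm{ADD}\ge(1-o(1))T$. Let $\epsilon\to0$ and $\lambda'\to\lambda$. ∎

**Theorem VI.5.** In case 3, $\mathrm{ADD}^\star=\Omega(L^2)$. The same bound holds under $\mathrm{ECB}\le\delta$ whenever $\mathcal W_0\cap\mathcal W_1=\emptyset$.

*Proof.* In each setting, we construct a time $\sigma$, with $\{\sigma=t\}$ determined before $Y_t$ is observed, such that
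$$\mathbb P_\infty\{\sigma\le T\}\le\rho^{1/3},\qquad\mathbb E_k|N_{(\sigma-1)\wedge T}|\le C\sqrt T.\tag{7}$$
This suffices. For $T=\lfloor c_1L^2\rfloor$ with $c_1$ small, Markov's inequality gives $\mathbb P_k\{S_{(\sigma-1)\wedge T}>\ell/4\}\le1/4$. A change of measure gives $\mathbb P_k\{\sigma\le T,\ S_{\sigma-1}\le\ell/4\}\le\rho^{1/12}$. By (a), $\mathbb P_k\{\tau>k+T\}\ge3/4-o(1)$.

In case 3, let $\mathcal A_0$ be the union of the supports of the PMFs in $\mathcal W_0$, and let $\sigma$ be the first use of a probe outside $\mathcal A_0$. By (1), some $f$ satisfies $\mathbb I\{x\notin\mathcal A_0\}\le\langle f,Q^x_0-Q^0_0\rangle$ on $\mathcal A$. Pinsker's inequality then gives $\mathbb P_\infty\{\sigma\le T\}\le CT\sqrt{e_k}\le\rho^{1/3}$.

By convexity, some $w_0\in\mathcal W_0$ has support $\mathcal A_0$, so no element of $\mathcal W_1$ is supported in $\mathcal A_0$. By compactness, $|v|\le C|K_1v|$ for all $v\ge0$ supported there. Now (c) gives (7).

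Under the ECB constraint, Lemma VI.1 applies by (2). After discarding changepoints of further prior mass at most $2/A$, we also have
$$\mathbb E_\infty\sum_{t\le T}|K_0\beta_t|^2\le CT\rho,\qquad\mathbb E_k\sum_{t\le T}|K_1\beta_t|^2\le C.$$
Let $\sigma$ be the first $t$ with $|K_0\beta_t|>1/T$, so that $\mathbb P_\infty\{\sigma\le T\}\le CT^3\rho$. Since there is no common disguise, $|\beta_t|\le C(|K_0\beta_t|+|K_1\beta_t|)$. Summing over $t\le(\sigma-1)\wedge T$ and applying the Cauchy–Schwarz inequality gives (7). ∎

## VII. Achievability Scheme and Its Asymptotics

In this section, $S$ denotes Alice's log-likelihood ratio over the slots under discussion. Before the change, $\mathbb P_\infty\{S\ge a\}\le e^{-a}$, both for adaptive inputs and for each fixed input word.

### A. Scouting

A *scouting stage of size $m$* lasts $n_{\rm s}=\lceil C_1m^2\rceil$ slots. In each slot, Alice independently probes with probability $m/n_{\rm s}$, drawing the probe from a fixed $w_0\in\mathcal W_0$.

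Before the change, Eve's outputs during scouting are exactly i.i.d. $Q^0_0$. After the change, the $\chi_2$ terms of one stage sum to at most $C/C_1$, and $S$ has mean $mI(w_0)$ and variance $O(m)$.

**Lemma VII.1.** A delay of $O(L^2)$ is achievable with $\mathrm{PFA}\le\alpha$ and $\mathrm{ECB}\le\delta$.

*Proof.* Repeat stages of size $2L/I(w_0)$, and stop after the first one with $S\ge L$. Then $\mathrm{PFA}\le\mathbb E[\Gamma]e^{-L}=\alpha$. By Chebyshev's inequality, the expected number of stages containing post-change slots is at most $2+o(1)$. Choose $C_1$ large. ∎

### B. Hiding a Confirmation Run with Decoys

Fix a pair with $w_1\ll w_0$. A *run* is a causal procedure of fixed length $n$. In each slot it probes with some history-dependent probability, drawing the probe afresh from $w_1$. At the end it either confirms the change or does not.

The *filled word* of a run is its input word with every $0$ replaced by an independent draw from $w_0$. Let $\nu$ be the pre-change law of the filled word. Because $w_0$ is a disguise, Eve's pre-change outputs can be generated by passing the filled word through her channel.

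**Lemma VII.2 (Decoy Lemma).** Fix $\epsilon>0$. Suppose that a run of length $n\le L^2$ confirms with probability at most $e^{-L}$ before the change, and with probability at least $p\ge1/2$ after it. Suppose also that, for some $h\ge\ln L$,
$$\big|(\nu-e^hw_0^{\otimes n})^+\big|\le\rho^{1+\epsilon}.\tag{8}$$
Then $\mathrm{ADD}^\star\le n/p+Ch^2$ for small $\rho$.

*Proof.* **Step 1: The policy.** Put $q\triangleq e^{-h}L^{-5}$ and $R\triangleq(e^hw_0^{\otimes n}-\nu)^+$. Alice repeats the following cycle.

1. She performs a scouting stage of size $2|\ln q|/I(w_0)=O(h)$. Given its inputs, she applies the randomized Neyman–Pearson test whose pre-change rejection probability is exactly $q$.
2. If the test rejects, she performs the run, and she stops if it confirms.
3. If the test does not reject, then with probability $q|R|/(1-q)\le2L^{-5}$ she sends a *decoy*, which is a word drawn from $R/|R|$. She ignores the resulting observations.

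As in Lemma VII.1, $\mathrm{PFA}\le\alpha$.

**Step 2: Delay.** The scouting test is at least as powerful as the test $\{S\ge|\ln q|\}$, so its post-change power tends to one. Given $\Gamma=k$, the expected number of cycles containing post-change slots is therefore at most $4$. The expected number of runs starting after $k$ is at most $1/p$.

A run or decoy straddles the change with probability at most $2nL^{-5}$. Such a run, together with all decoys, therefore occupies $O(n^2L^{-5})=o(1)$ post-change slots in expectation. Hence $\mathrm{ADD}\le4n_{\rm s}+n/p+1+o(1)$.

**Step 3: Covertness after the change.** Apply (2) term by term, conditioning also on the current stage of the cycle. Runs contribute zero because $K_1w_1=0$. Decoys contribute $o(1)$. Scouting contributes at most $4C/C_1\le\delta/2$ for large $C_1$.

**Step 4: Covertness before the change.** The scouting test has size $q$ for every input word, and the receiver noises are independent. Its outcome is therefore independent of Eve's scouting outputs. On the event that a run or decoy follows, the filled word has the sub-probability law
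$$q(\nu+R)=qe^hw_0^{\otimes n}+q(\nu-e^hw_0^{\otimes n})^+.$$
Using auxiliary randomness, label the cycle *defective* when its word comes from the second term. By (8), this has probability at most $\rho^{1+\epsilon}$.

Given that the cycle ends after scouting, its outputs are i.i.d. $Q^0_0$. The same is true given that it continues and is not defective. Given that it is defective, its outputs have relative entropy at most $Cn$.

Let $d_k$ be the relative entropy from the $\mathbb P_\infty$-law of $Z^k$ to $(Q^0_0)^{\otimes k}$, which is nondecreasing in $k$. After the first cycle, Alice either restarts or is silent forever. Conditioning on the three possibilities above, convexity and the chain rule give $d_k\le Cn\rho^{1+\epsilon}+d_{k-1}$. Thus
$$\sum_k\pi_kd_k\le Cn\rho^{\epsilon}\to0.$$
Together with Step 3, this gives $\mathrm{CRE}\le\delta$. ∎

### C. A Full-Rate Run

**Theorem VII.3.** If a pair satisfies $\mathbb D(w_1\|w_0)\le I(w_1)$, then $\mathrm{ADD}^\star=O(L)$. If the inequality is strict, then $\mathrm{ADD}^\star\le(1+o(1))L/I(w_1)$.

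*Proof.* Let $n=\lceil(1+\epsilon)L/I(w_1)\rceil$ and $U_t\triangleq\sum_{s\le t}\ln(w_1/w_0)(X_s)$. Alice probes in every slot until $S_t-U_t<-a$, and is silent for the rest of the run. She confirms if this never happens and $S_n\ge L$.

Fix a word $x^n$ in the support of $w_0^{\otimes n}$. Splitting according to the last probing slot $t+1$ gives
$$\frac{\nu(x^n)}{w_0^{\otimes n}(x^n)}\le\sum_{t=0}^{n-1}e^{U_{t+1}}\,\mathbb P_\infty\{S_t\ge U_t-a\text{ on input }x^t\}\le Cne^a.$$
So the left side of (8) vanishes for $h=a+\ln(Cn)$.

After the change, $S_t-U_t$ is a random walk with bounded steps and drift $I(w_1)-\mathbb D(w_1\|w_0)\ge0$. If the drift is positive, take $a=\ln L$. Then $p\to1$ and $h^2=o(L)$. If the drift is zero, take $a$ to be a large multiple of $\sqrt L$. Kolmogorov's inequality then gives $p\ge1/2$, and $h^2=O(L)$. Apply Lemma VII.2, and let $\epsilon\to0$ in the first case. ∎

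### D. A Run with Exponentially Growing Rate

**Theorem VII.4.** If a pair satisfies $I(w_1)<\mathbb D(w_1\|w_0)<\infty$, then $\mathrm{ADD}^\star\le(1+o(1))\,\ell\ln\ell/(2\lambda)$.

*Proof.* **Step 1: The run.** Write $I=I(w_1)$, fix $\epsilon>0$, and set
$$\mu\triangleq\frac{\lambda}{(1+4\epsilon)\ell},\qquad\omega\triangleq\sqrt{\ln L},\qquad n_0\triangleq\lceil\ell/\omega\rceil,\qquad M_0\triangleq\sqrt L,$$
$$b_j\triangleq\min\{\mu M_{j-1},1/\omega\},\qquad m_j\triangleq n_0b_j,\qquad M_j\triangleq M_{j-1}+m_j.$$
Let $r$ be the first index with $M_r\ge2L/I$. The run has $r$ blocks of length $n_0$. In block $j$, Alice probes independently with probability $b_j$ in each slot. The block *passes* if its probe counts $N$ and its log-likelihood ratio $S$ satisfy
$$|N-m_jw_1|\le m_j^{3/4},\qquad S\ge m_jI-m_j^{3/4}.$$
After a failed block, Alice is silent for the rest of the run. She confirms if all blocks pass.

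While $b_j<1/\omega$, the sequence $M_j$ grows by the factor $1+\mu n_0=1+o(1)$ per block. This phase takes at most $(1+o(1))\ln L/(2\mu)$ slots, and the remaining blocks take $O(\omega L)$ slots. Hence
$$n=rn_0\le(1+4\epsilon+o(1))\frac{\ell\ln\ell}{2\lambda}.$$
For small $\rho$, we also have $r\le\ln^2L$ and $m_j\ge L^{1/3}$. By Chebyshev's inequality, $p\ge1-CrL^{-1/6}\to1$. Confirmation forces a total log-likelihood ratio of at least $L$, so its pre-change probability is at most $e^{-L}$.

It remains to prove (8) with $h=O(\sqrt L)$.

**Step 2: One block.** Fix a filled word $x^n$, and let $\hat u_j$ be its empirical PMF on block $j$. Let $H_j$ be the pre-change probability that block $j$, when executed, passes and has this filled word, divided by the $w_0^{\otimes n_0}$-probability of that word. With $u_j\triangleq(1-1/L)\hat u_j+w_0/L$, we claim that
$$H_j\le\exp\big(m_j(\psi(u_j)-I+o(1))\big),\tag{9}$$
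uniformly in $j$ and $x^n$.

Drop the index $j$. Conditioning on the inputs gives
$$H\le e^{-mI+m^{3/4}}\,\mathbb E\Big[\mathbb I\{|N-mw_1|\le m^{3/4}\}\prod_{s:X_s\ne0}\frac{\mathbb I\{X_s=x_s\}}{w_0(x_s)}\Big].$$
When the counts pass, $\prod_{s:X_s\ne0}(u/w_0)(X_s)\le\exp(m\psi(u)+Cm^{3/4}\ln L)$. Moreover,
$$\mathbb E\prod_{s:X_s\ne0}\frac{\mathbb I\{X_s=x_s\}}{u(x_s)}=\prod_s\Big(1-b+b\frac{w_1(x_s)}{u(x_s)}\Big)\le\exp\Big(m\sum_x\frac{\hat u(x)w_1(x)}{u(x)}-m\Big)\le e^{m/(L-1)}.$$
Combining these bounds proves (9).

**Step 3: Good words.** Call $x^n$ *good* if $n_0\sum_j\mathbb D(\hat u_j\|w_0)\le(1+3\epsilon)\ell$. Splitting according to the last executed block $J+1$ gives
$$\frac{\nu(x^n)}{w_0^{\otimes n}(x^n)}\le\sum_{J=0}^{r-1}e^{Cm_{J+1}}\prod_{j\le J}H_j.\tag{10}$$
For fixed $J$, let $v_j\triangleq v^*b_j/(\mu M_J)\le v^*M_{j-1}/M_J$. The definition of $\Psi$ and the convexity of $\mathbb D$ give $\psi(u_j)\le\Psi(v_j)+\mathbb D(\hat u_j\|w_0)/v_j$. Since $\Psi$ is nondecreasing, every good word satisfies
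$$\sum_{j\le J}m_j\psi(u_j)\le\frac{M_J}{v^*}\int_0^{v^*}\Psi(v)\,dv+\frac{\mu M_J}{v^*}(1+3\epsilon)\ell=M_J(I-\gamma),$$
where $\gamma=\lambda\epsilon/((1+4\epsilon)v^*)>0$ by (4).

Because $m_{J+1}\le\mu n_0M_J=o(M_J)$, the logarithm of each term in (10) is at most
$$M_J(I-\gamma)-(M_J-M_0)I+o(M_J)\le IM_0.$$
Thus $\nu\le e^hw_0^{\otimes n}$ on good words, with $h=I\sqrt L+\ln r$.

**Step 4: Bad words.** By the method of types, the set $\mathcal B$ of words that are not good satisfies
$$w_0^{\otimes n}(\mathcal B)\le(n_0+1)^{r|\mathcal A|}\rho^{1+3\epsilon}=\rho^{1+3\epsilon-o(1)}.$$
We have $\nu\le\sum_{J<r}\nu_J$, where $\nu_J$ is the product law with marginals $(1-b_j)w_0+b_jw_1$ in blocks $j\le J+1$ and $w_0$ afterwards. For fixed $s>1$, Hölder's inequality gives
$$\nu_J(\mathcal B)\le w_0^{\otimes n}(\mathcal B)^{1-1/s}\exp\Big(C_s\sum_jn_0b_j^2\Big).$$
The sum in the exponent is at most $M_r/\omega=o(\ell)$. Choosing $s$ large yields $\nu(\mathcal B)\le\rho^{1+\epsilon}$, which proves (8).

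Lemma VII.2 now gives $\mathrm{ADD}^\star\le(1+o(1))n+O(L)$. Let $\epsilon\to0$. ∎

*Proof of Theorem V.1.* Part 1 follows from Theorems VI.2 and VII.3. Part 2 follows from Theorems VI.3, VI.4 and VII.4. Part 3 and the statement on the ECB follow from Theorem VI.5, Lemma VII.1 and (2). ∎

**Remark VII.5.** The ECB charges premature runs and decoys separately, because it conditions on Alice's history. In Eve's distribution, the two cancel. This is the source of the gap between the two metrics.

**Remark VII.6.** We have not determined the leading constants outside the cases stated in Theorem V.1. The independence of the receiver noises is used in both directions of the proof, and we make no claim without it.

## VIII. Numerical Example

Let $\mathcal A=\{1,2\}$. For both probes, we give Alice the channel used in [1], namely $P^x_0=\mathrm{Ber}(0.2)$ and $P^x_1=\mathrm{Ber}(0.8)$. Thus $I=0.6\ln4\approx0.832$ for every mixture.

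Eve observes the state, so that (3) holds. She also observes one bit through a binary symmetric channel with crossover probability $\varepsilon<1/2$. Under silence, this bit is $\mathrm{Ber}(a)$ before the change and $\mathrm{Ber}(1-a)$ after it, where $0\le a<1/2$ and $a+\varepsilon>0$. Probe 1 forces the bit to one, and probe 2 forces it to zero.

The disguises are $w_0=(a,1-a)$ and $w_1=(1-a,a)$, so that $\mathbb D(w_1\|w_0)=(1-2a)\ln\frac{1-a}{a}$. Theorem V.1 gives the following optimal delays.

| Parameter | Under $\mathrm{RE}\le\delta$ | Under $\mathrm{ECB}\le\delta$ |
|---|---|---|
| $0.2<a<0.5$ | $(1+o(1))L/I$ | $\Theta(L^2)$ |
| $a=0.2$ | $\Theta(L)$ | $\Theta(L^2)$ |
| $0<a<0.2$ | $\Theta(L\ln L)$ | $\Theta(L^2)$ |
| $a=0$ | $\Theta(L^2)$ | $\Theta(L^2)$ |

In the first row, covertness costs nothing to first order, although the two states share no disguise. The transition at $a=0.2$ does not depend on Eve's noise level. For $a=0.1$ and $\varepsilon=0$, numerical evaluation of (4) gives $v^*\approx0.83$ and $\lambda\approx0.236$, so the optimal delay is asymptotically about $2.12\,\ell\ln\ell$.
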